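\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Dv}[1]{\overset{#1}{D}}
\newcommand{\ED}[1]{\overset{#1}{E\!D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\QED}{\hfill\textit{Q.E.D.}\medskip}

\title{A Lower Bound on Risk for a Regression Model with respect to $\alpha$-Divergence under an Arbitrary Error Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a regression model with $p$ explanatory variables and a regular error density, the $\alpha$-divergence risk of the maximum likelihood estimator is asymptotically $(p+2)/(2n)$. We ask how much smaller the risk can be for other errors, designs and estimators. Assuming only that the error has a density, we prove that every predictive distribution has worst-case risk at least $r_n/\{20(1+|\alpha|)(n+1)\}$. Here $r_n$ is the expected rank of a design matrix with $n+1$ rows. It equals $p+1$ if the explanatory variables have a joint density and $n\ge p$. No smoothness, shape or moment condition is needed. For the Hellinger distance ($\alpha=0$), normal errors with known scale attain the bound up to a constant factor for every design. For a fixed design of rank $r$ with $d$-dimensional responses, we bound the total risk from below by $r/\{20(1+|\alpha|)d\}$. Examples show that the order in $\alpha$ is exact when $d=1$, and that the order in $d$ is exact when $\alpha=0$. We do not determine the best numerical constant.
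\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary 62J05, 62B10

\section{Introduction}
Our subject is the regression model
\begin{equation}\label{model}
y=\beta'\tilde x+\sigma\epsilon,\qquad \tilde x'=(1,x'),\qquad \beta\in R^{p+1},
\end{equation}
where the explanatory vector $x$ has an arbitrary distribution on $R^p$, and the error term $\epsilon$ is independent of $x$ and has a p.d.f.\ $f$. Let $f_x(\cdot\,|\,\beta,\sigma)$ denote the conditional p.d.f.\ of $y$.

For two p.d.f.'s $g$ and $h$, the $\alpha$-divergence is
\[
\Dv{\alpha}[g:h]=
\begin{cases}
\frac{4}{1-\alpha^2}\bigl\{1-\int g^{(1-\alpha)/2}h^{(1+\alpha)/2}\bigr\}, & \alpha\ne\pm1,\\
\int h\log(h/g), & \alpha=1,\\
\int g\log(g/h), & \alpha=-1,
\end{cases}
\]
with the value $+\infty$ allowed. In particular $\Dv{0}[g:h]=2\|\sqrt g-\sqrt h\|^2$, where $\|\cdot\|$ is the $L^2$ norm. A \textit{predictive distribution} is any conditional p.d.f.\ $q(\cdot\,|\,x)$ computed from $n$ independent observations of $(y,x)$. It need not belong to the model. Its risk is
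\[
\ED{\alpha}(q;\beta)\triangleq E\Bigl[\Dv{\alpha}\bigl[q(\cdot\,|\,x):f_x(\cdot\,|\,\beta,\sigma)\bigr]\Bigr],
\]
where the expectation is over the sample and a new $x$.

Sheena \cite{Sheena2}, applying the general expansion in \cite{Sheena1}, studied this risk when $f$ is positive and smooth and $q$ is obtained by plugging in the maximum likelihood estimator (m.l.e.). The main term is $(p+2)/(2n)$, half of the ``$p-n$ ratio'', and the $n^{-2}$ term depends on $f$ and on the moments of $x$. That paper uses the two terms to decide which models are easy to estimate and how many observations they require. An expansion at a fixed model cannot tell how large the differences between models may be at a given $n$. For example, the approximation given there for normal errors, Pareto explanatory variables, $p=10$ and $\alpha=-1$ is negative up to $n=323$.

We show that no choice of $f$, of the distribution of $x$, or of the estimator reduces the order of the main term, as long as the design has full rank. Let $r_n$ be the expected rank of $n+1$ independent copies of $\tilde x$. Then for every $n$, $\alpha$ and $q$,
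\begin{equation}\label{main}
\sup_\beta\ED{\alpha}(q;\beta)\ \ge\ \frac{r_n}{20(1+|\alpha|)(n+1)}.
\end{equation}
If $x$ has a p.d.f.\ and $n\ge p$, then $r_n=p+1$. In that case, for $\alpha=0$ and large $n$ and $p$, the bound is about one tenth of the main term. The density $f$ may have jumps, poles, any number of modes and no moments, and it may be chosen after $n$ and $p$.

Earlier lower bounds of this order place conditions on the errors. The local asymptotic theory (Ibragimov and Has'minskii \cite{IH}) fixes $p$ and a density that is regular or has singularities of a prescribed type. Mourtada \cite{Mourtada} treats every design and sample size, with normal errors and quadratic loss. The entropy bounds of Birg\'e \cite{Birge} and Yang and Barron \cite{YB} require control of the Kullback--Leibler divergence, which is infinite between distinct translates of a uniform density. Two-point bounds (Donoho and Liu \cite{DL}) need no such control, but they do not produce the factor $p$.

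The closest result we know is Theorem 1.8 of Compton and Schramm \cite{CS}. For standard normal explanatory variables and a symmetric unimodal error density, it bounds the estimation error of $\beta$ from below, with probability $3/8$, by a multiple of the Hellinger modulus of continuity at a level of order $p/n$. We borrow their idea of splitting each observation's distribution into a part with bounded likelihood ratio and a rare part that may reveal a linear function of $\beta$. To remove the assumptions, we adapt a normal prior jointly to the design and to the Fourier transform of $\sqrt f$. We then bound the Laplace transform of the Hellinger loss on every affine subspace by that of a $\chi^2$ variable. As a by-product, their theorem extends to all error densities and all designs, with the error measured at the design points and with an exponentially small exceptional probability.

The bound \eqref{main} does not follow from counting parameters alone. With $d$-dimensional responses our bound is divided by $d$, and this loss is real. For each $n\ge2$ and $d$ there is a smooth location family on $R^d$ whose minimax risk for $\alpha=0$ is at most $12/n$, whereas the asymptotic main term is $d/(2n)$.

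Section \ref{general} proves the general bound. Section \ref{examples} examines its accuracy under three error term distributions. Section \ref{applications} applies it to the sample size problem and to the estimation of $\beta$. The lemmas are proved in Appendix \ref{appendix}.

\section{Lower bound on the risk w.r.t.\ $\alpha$-divergence}\label{general}
We first treat a fixed design with vector responses:
\begin{equation}\label{fixed}
y_i=X_i\beta+\epsilon_i\in R^d,\qquad i=1,\ldots,N.
\end{equation}
Each $X_i$ is a known matrix with $d$ rows. Let $X$ be the matrix obtained by stacking them, and suppose that $r\triangleq\rank X\ge1$. The errors are independent, and $\epsilon_i$ has an arbitrary p.d.f.\ $f_i$ on $R^d$. Put $u_i\triangleq\sqrt{f_i}$. An estimator is a measurable rule that assigns p.d.f.'s $q_1,\ldots,q_N$ on $R^d$ to $(y_1,\ldots,y_N)$. It may use the $f_i$'s and $X_i$'s. Define
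\[
L(\beta)\triangleq\sum_{i=1}^N\bigl\|\sqrt{q_i}-u_i(\cdot-X_i\beta)\bigr\|^2,\qquad
T_\alpha(\beta)\triangleq\sum_{i=1}^N E_\beta\Bigl[\Dv{\alpha}[q_i:f_i(\cdot-X_i\beta)]\Bigr].
\]
We call $T_\alpha$ the total risk. It suffices to study $L$, because
\begin{equation}\label{compare}
\Dv{\alpha}[g:h]\ge\frac{2}{1+|\alpha|}\|\sqrt g-\sqrt h\|^2
\end{equation}
for all $g$ and $h$ (see Appendix \ref{appendix}).

\begin{prop}\label{P1}
In the model \eqref{fixed}, give $\beta$ the prior $N(0,\tau^2I)$.
\begin{enumerate}
\item If $\tau$ is large enough, every estimator satisfies $E[L]\ge r/(40d)$. Consequently
\begin{equation}\label{total}
\sup_\beta T_\alpha(\beta)\ge\frac{r}{20(1+|\alpha|)d}.
\end{equation}
\item Let $d=1$ and $0<\rho<1$. If $\tau$ is large enough, every estimator satisfies
\[
P\bigl(L\le\rho^6r/4000\bigr)\le\rho^r.
\]
\end{enumerate}
The required size of $\tau$ depends only on the $X_i$'s, the $f_i$'s and $\rho$.
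\end{prop}

Three lemmas are needed. Let $\hat u_i$ be the unitary Fourier transform of $u_i$, with the sign chosen so that translation by $t$ multiplies it by $e^{\mathrm i\omega't}$. Then
\[
\nu_i(d\omega)\triangleq|\hat u_i(\omega)|^2d\omega
\]
is a probability measure on $R^d$. The first lemma chooses coordinates in which the Hellinger loss is small and evenly spread over all directions.

\begin{lem}\label{L1}
For $0<\kappa<1/d$ there is a matrix $A$ with $r$ columns such that
\begin{equation}\label{iso}
\sum_{i=1}^N\int\bigl(1-e^{-|w|^2}\bigr)\frac{ww'}{|w|^2}\,\nu_i(d\omega)=\kappa I_r,\qquad w\triangleq A'X_i'\omega.
\end{equation}
The integrand is taken to be zero at $w=0$.
\end{lem}

Equations of this type define Lewis weights \cite{Lewis}, their analogues for general losses \cite{JLLS}, and M-estimates of scatter \cite{KT}. Here the weights are attached to frequencies as well as to observations.

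From now until the end of the proof of Proposition \ref{P1}, we write $\beta=A\theta$ with $\theta\in R^r$, rename $X_iA$ as $X_i$, and regard $L$ as a function of $\theta$. For $\theta\sim N_r(0,I_r)$ define
\[
\bar u_i\triangleq E[u_i(\cdot-X_i\theta)],\qquad
e_i(\theta)\triangleq\|u_i(\cdot-X_i\theta)-\bar u_i\|^2,\qquad
a_i\triangleq E[e_i(\theta)]=1-\|\bar u_i\|^2.
\]
The Fourier transform of $\bar u_i$ is $e^{-|w|^2/2}\hat u_i$. Taking the trace in \eqref{iso} therefore gives
\begin{equation}\label{trace}
\sum_i a_i=\kappa r.
\end{equation}

\begin{lem}\label{L2}
Assume \eqref{iso}. Let $q_1,\ldots,q_N$ be fixed p.d.f.'s, let $\theta_0\in R^r$, and let $\zeta$ be a standard normal vector in a linear subspace $V\subset R^r$. Then
\begin{equation}\label{lowerLap}
E\exp\bigl\{-\lambda L(\theta_0+\zeta)/\kappa\bigr\}\le(1+2\lambda)^{-\dim V/2},\qquad\lambda>0.
\end{equation}
For $\theta\sim N_r(0,I_r)$ we also have
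\begin{equation}\label{upperLap}
E\exp\Bigl\{\frac s\kappa\sum_ie_i(\theta)\Bigr\}\le(1-2s)^{-r/2},\qquad0<s<1/2.
\end{equation}
\end{lem}

\begin{lem}\label{L3}
Let $u,v\ge0$, $K=3\cdot2^d$ and $g=\max(v^2,u^2/K)$. With $u^2\log(u^2/g)$ and $u^4/g$ read as zero at $u=0$,
\begin{align}
g-v^2&\le(u-v)^2/(K-1),\label{el1}\\
u^2\log(u^2/g)-u^2+v^2&\le\tfrac{11}{4}\,d\,(u-v)^2,\label{el2}\\
u^4/g-2u^2+v^2&\le12(u-v)^2\qquad\text{if }d=1.\label{el3}
\end{align}
\end{lem}

\noindent\textit{<Proof of Proposition \ref{P1}>}
The constants $\kappa$ and $\lambda$ will be chosen separately for the two parts. For large $\tau$, the original parameter can be written as $U+A\theta$, where $U\sim N(0,\tau^2I-AA')$ is independent of $\theta\sim N_r(0,I_r)$. Condition on $U$ and translate the observations and the estimates accordingly. This reduces the problem to $U=0$. Let $\gamma$ be the distribution of $\theta$ and $P$ the joint distribution of $(\theta,y_1,\ldots,y_N)$.

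We compare $P$ with the finite measure
\[
Q(d\theta,dy)\triangleq\gamma(d\theta)\prod_ig_i(y_i,\theta)\,dy_i,\qquad
g_i(y_i,\theta)\triangleq\max\Bigl(\bar u_i^2(y_i),\frac{f_i(y_i-X_i\theta)}K\Bigr),
\]
where $K=3\cdot2^d$. Clearly $P\ll Q$. Write $g_i=\bar u_i^2+\pi_i$. The function $\pi_i\ge0$ depends on $\theta$ only through $X_i\theta$, and \eqref{el1} gives
\begin{equation}\label{rare}
\int\pi_i(y_i,\theta)\,dy_i\le\frac{e_i(\theta)}{K-1}.
\end{equation}
Expanding the product, we have
\[
\int e^{-\lambda L/\kappa}dQ=\sum_{S\subset\{1,\ldots,N\}}\int\prod_{i\notin S}\bar u_i^2(y_i)
\biggl\{\int e^{-\lambda L/\kappa}\prod_{i\in S}\pi_i(y_i,\theta)\,\gamma(d\theta)\biggr\}dy.
\]
Fix $S$ and $y$, so that the $q_i$'s are fixed. The subspace $V=\bigcap_{i\in S}\ker X_i$ has dimension at least $r-d|S|$. The product of the $\pi_i$'s does not depend on the component of $\theta$ in $V$. By \eqref{lowerLap}, integration over that component replaces $e^{-\lambda L/\kappa}$ by at most $B^{-r+d|S|}$, where $B\triangleq\sqrt{1+2\lambda}$.

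Now integrate over $y$ and sum over $S$. From \eqref{rare}, \eqref{trace} and \eqref{upperLap},
\begin{align}
\int e^{-\lambda L/\kappa}dQ
&\le B^{-r}\int\prod_i\Bigl(1-a_i+\frac{B^de_i(\theta)}{K-1}\Bigr)\gamma(d\theta)\nonumber\\
&\le B^{-r}e^{-\kappa r}(1-2s)^{-r/2},\qquad s\triangleq\frac{\kappa B^d}{K-1},\label{key}
\end{align}
provided that $s<1/2$.

For part 1, apply \eqref{el2} with $u=u_i(y_i-X_i\theta)$ and $v=\bar u_i(y_i)$. Since $\int(u^2-v^2)dy_i=a_i$,
\[
E_P\Bigl[\log\frac{dP}{dQ}\Bigr]\le\Bigl(1+\frac{11d}4\Bigr)\kappa r.
\]
Jensen's inequality gives
\[
-\frac\lambda\kappa E_P[L]-E_P\Bigl[\log\frac{dP}{dQ}\Bigr]\le\log\int e^{-\lambda L/\kappa}dQ.
\]
Together with \eqref{key}, these imply
\[
\frac\lambda\kappa E_P[L]\ge r\Bigl\{\log B-\frac{11d\kappa}4+\frac12\log(1-2s)\Bigr\}.
\]
Take $\lambda=3/2$ and $\kappa=1/(10d)$. Then $B=2$ and $s\le1/25$, so
\[
15d\,E_P[L]\ge r\Bigl(\log2-\frac{11}{40}-\frac12\log\frac{25}{23}\Bigr)=(0.3764\cdots)\,r>\frac{3r}8.
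\]
Hence $E_P[L]\ge r/(40d)$, and \eqref{total} follows from \eqref{compare}.

For part 2, take $B=2e/\rho^2$, $\lambda=(B^2-1)/2$ and $\kappa=1/(48B)$. Then $s=1/240$ and $24\kappa<1/2$. By \eqref{el3} and \eqref{upperLap},
\[
E_P\Bigl[\frac{dP}{dQ}\Bigr]\le\int\prod_i\bigl(1+a_i+12e_i(\theta)\bigr)\gamma(d\theta)\le e^{\kappa r}2^{r/2}.
\]
By \eqref{key} and Markov's inequality,
\[
Q(L\le\kappa r/\lambda)\le e^rB^{-r}e^{-\kappa r}2^{r/2}.
\]
The Cauchy--Schwarz inequality now gives $P(L\le\kappa r/\lambda)^2\le(2e/B)^r=\rho^{2r}$. Finally,
\[
\frac\kappa\lambda\ge\frac1{24B^3}=\frac{\rho^6}{192e^3}\ge\frac{\rho^6}{4000}.
\]
\QED

We return to random explanatory variables.

\begin{prop}\label{P2}
In the model \eqref{model}, let $f$ be any p.d.f., let $x$ have any distribution, and fix $\sigma>0$. Then \eqref{main} holds for every $n\ge1$, every real $\alpha$ and every predictive distribution $q$, even if $q$ is allowed to use $f$, $\sigma$ and the distribution of $x$.
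\end{prop}

\noindent\textit{<Proof>}
Draw $n+1$ observations. Let $q_i$ be the predictive p.d.f.\ at $x_i$ computed from the other $n$ observations. Then
\[
(n+1)\ED{\alpha}(q;\beta)=E\sum_{i=1}^{n+1}\Dv{\alpha}\bigl[q_i:f_{x_i}(\cdot\,|\,\beta,\sigma)\bigr].
\]
Average both sides over $\beta\sim N(0,\tau^2I)$, a prior that does not depend on the design. Conditionally on $x_1,\ldots,x_{n+1}$, we have the model \eqref{fixed} with $d=1$. By Proposition \ref{P1} and \eqref{compare}, the conditional expectation of the sum is at least $\rank X/\{20(1+|\alpha|)\}$ once $\tau$ exceeds a value depending on $X$. Let $\tau\to\infty$ through the integers and apply Fatou's lemma. \QED

The existence of an error density cannot be dropped. If $\epsilon=0$ almost surely and the design has full rank, the data determine $\beta$ and the risk is zero.

\section{Specific Error Term Distributions}\label{examples}
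The three examples below concern the dependence of the bounds on the design, on $\alpha$ and on $d$, respectively. The scale of the errors is known throughout.

\subsection{Normal Error Term Distribution}
Let $d=1$ and let the errors be $N(0,1)$. For $|\alpha|\le1$, the divergence between $N(t,1)$ and $N(0,1)$ is at most $t^2/2$. For every fixed design, the least squares estimator therefore satisfies
\begin{equation}\label{normal}
T_\alpha(\beta)\le r/2,\qquad|\alpha|\le1.
\end{equation}
For $\alpha=0$ this is ten times the bound \eqref{total}.

For a random design we use the familiar leave-one-out calculation (see \cite{Mourtada}). Let $h$ be the leverage of the new point among all $n+1$ points, so that $E[h]=r_n/(n+1)$. If $h<1$, then given the design, the least squares error at the new point is $N(0,h/(1-h))$. Since $\Dv{0}\le4$ in every case,
\[
\ED{0}\le E\Bigl[\min\Bigl(4,\frac h{2(1-h)}\Bigr)\Bigr]\le\frac92E[h]=\frac{9r_n}{2(n+1)}.
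\]
Thus for every $n$ and every distribution of $x$,
\begin{equation}\label{twosided}
\frac{r_n}{20(n+1)}\le\inf_f\,\inf_q\,\sup_\beta\ED{0}(q;\beta)\le\frac{9r_n}{2(n+1)}.
\end{equation}
Up to an absolute constant, normal errors are the easiest errors for every design.

\subsection{Uniform Error Term Distribution}
Let $d=1$ and $|\alpha|>1$, and put $s=(1+|\alpha|)/2$. Suppose that each of $r$ coordinates of $\beta$ is observed $m>s$ times, with errors uniform on $(0,1)$. In one group, let $y_{\min}$ and $y_{\max}$ be the extreme observations. The range $W=y_{\max}-y_{\min}$ has the beta distribution with parameters $m-1$ and $2$.

If $\alpha<-1$, let $q$ be uniform on $(y_{\min},y_{\max})$. This interval lies in the true support and has length $W$. If $\alpha>1$, let $q$ be uniform on $(y_{\max}-1,y_{\min}+1)$. This interval contains the true support and has length $2-W\le1/W$. In both cases the divergence is at most $(W^{1-s}-1)/\{s(s-1)\}$. Since
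\[
E[W^{1-s}]=\frac{m(m-1)}{(m-s)(m-s+1)},
\]
we obtain
\[
T_\alpha(\beta)\le\frac{rm(2m-s)}{s(m-s)(m-s+1)}\longrightarrow\frac{4r}{1+|\alpha|}\qquad(m\to\infty).
\]
With \eqref{normal}, this shows that $r/(1+|\alpha|)$ is the exact order in \eqref{total} for $d=1$. It also shows that the regular value $r/2$ is not a lower bound when $|\alpha|>7$.

\subsection{Multivariate Normal Mixture Error Term Distribution}
Let $r$ be a multiple of $d$. Divide $\beta$ into $r/d$ blocks of length $d$, and observe each block $m\ge2$ times. The error distribution is
\[
\frac1m\sum_{j=1}^mN_d(0,\Lambda^{2j}I_d),
\]
which has a positive, smooth and spherically symmetric p.d.f. In each group, estimate the block by one member of the closest pair of observations, and plug this estimate into the model.

Write the errors in a group as $\epsilon_i=\Lambda^{J_i}Z_i$, where the $J_i$'s are uniform on $\{1,\ldots,m\}$ and the $Z_i$'s are standard normal, all independent. Let $J_{(2)}$ be the second order statistic of the $J_i$'s. Keep these variables fixed and let $\Lambda\to\infty$. Almost surely, for all $i\ne k$,
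\[
|\epsilon_i-\epsilon_k|\big/\Lambda^{\max(J_i,J_k)}
\]
has a positive finite limit. Hence both members of the closest pair eventually have labels at most $J_{(2)}$, and the estimation error is $O(\Lambda^{J_{(2)}})$.

By joint convexity, $\Dv{0}$ is at most the average of the divergences between corresponding normal components. Those with $j>J_{(2)}$ tend to zero, and the others are at most $4$. Representing $J_i$ as $\lceil mU_i\rceil$ with $U_i$ uniform on $(0,1)$, we see that
\[
E[J_{(2)}]\le1+\frac{2m}{m+1}<3.
\]
The losses are bounded, so the reverse Fatou lemma shows that the risk at each design point is less than $12/m$ for large $\Lambda$. Therefore
\[
\sup_\beta T_0(\beta)\le12\,r/d.
\]
This proves that the factor $1/d$ in \eqref{total} has the exact order for $\alpha=0$. The case $r=d$, $m=n$ is the location family mentioned in the Introduction. Its error density depends on $n$, so it does not conflict with the expansion in \cite{Sheena1}.

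\section{Applications}\label{applications}
\noindent-- \textit{Sample size problem} --\\
Suppose that $x$ has a p.d.f. Then $r_n=\min(n+1,p+1)$. Let $0<\delta<1/\{20(1+|\alpha|)\}$. By Proposition \ref{P2}, a risk of at most $\delta$ for all $\beta$ requires $n>p$ and
\[
n+1\ge\frac{p+1}{20(1+|\alpha|)\delta}.
\]
The benchmark in \cite{Sheena2} is the risk of $k$ tosses of a fair coin, whose main term is $\delta=1/(2k)$. Equating main terms suggests $n=k(p+2)$. For $k>10(1+|\alpha|)$, every error density and every estimator require
\[
n+1\ge\frac{k(p+1)}{10(1+|\alpha|)}.
\]
So a sample size proportional to $kp$ is necessary. Our constant is too small to give information at the particular benchmark $k=10$.

\bigskip
\noindent-- \textit{Estimation of the coefficients} --\\
For a p.d.f.\ $f$ on $R$ and $0<t<2$, define the Hellinger modulus
\[
M_f(t)\triangleq\sup\bigl\{b\ge0:\ \|\sqrt f-\sqrt{f(\cdot-v)}\|^2\le t\ \text{ for all }|v|\le b\bigr\}.
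\]
It is positive and finite, because the squared distance is continuous in $v$ and tends to $2$ as $|v|\to\infty$.

\begin{prop}\label{P3}
In the model \eqref{fixed}, let $d=1$ and let all errors have the same p.d.f.\ $f$. For every $0<\rho<1$ and every estimator $\hat\beta$,
\[
\sup_\beta P_\beta\biggl(\frac{|X(\hat\beta-\beta)|}{\sqrt N}>M_f\Bigl(\frac{\rho^6r}{16000N}\Bigr)\biggr)\ge1-\rho^r.
\]
The same holds if $X$ is random, independent of the errors, and of rank $r$ almost surely.
\end{prop}

\noindent\textit{<Proof>}
Put $t=\rho^6r/(16000N)$, $M=M_f(t)$, $v_i=X_i(\hat\beta-\beta)$ and $q_i=f(\cdot-X_i\hat\beta)$. Divide the shift $v_i$ into at most $1+|v_i|/M$ steps of length at most $M$. The triangle inequality gives
\[
L\le t\sum_i(1+|v_i|/M)^2.
\]
If $\sum_iv_i^2\le NM^2$, then $L\le4Nt=\rho^6r/4000$. Part 2 of Proposition \ref{P1} gives the assertion. For random $X$, condition on $X$ and let $\tau\to\infty$ as in the proof of Proposition \ref{P2}. \QED

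Suppose that $X$ is an $N\times r$ matrix of independent standard normal entries with $N\ge r$. Its operator norm is at most $4\sqrt N$ with probability at least $1-e^{-2N}$ \cite{DS}. With $M$ as in the proof, it follows that
\[
\sup_\beta P_\beta\bigl(|\hat\beta-\beta|>M/4\bigr)\ge1-\rho^r-e^{-2N}.
\]
For a symmetric unimodal $f$ the Hellinger distance is nondecreasing in $|v|$, so $M_f$ is the modulus used in \cite{CS}, apart from normalization. Their Theorem 1.8 is then recovered by taking $\rho=1/4$.

\section{Summary and Discussion}
\begin{itemize}
\item For scalar responses and any error density, the worst-case risk is at least $r_n/\{20(1+|\alpha|)(n+1)\}$. The design enters only through its expected rank.
\item An irregular error density can allow $\beta$ to be estimated very precisely. It also makes the divergence more sensitive to errors in $\beta$, and our bound shows that the net gain over normal errors in Hellinger risk is at most a constant factor when the scale is known.
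\item The examples establish the following points.
\begin{enumerate}
\item For $\alpha=0$ and known scale, the order $r_n/(n+1)$ is attained for every design and every $n$.
\item For fixed designs, the factor $1+|\alpha|$ is necessary when $d=1$, and the factor $d$ is necessary when $\alpha=0$. We do not claim that their product is the exact order for every pair $(\alpha,d)$.
\end{enumerate}
\item For fixed designs with $d=1$ and $\alpha=0$, the best constant in \eqref{total} lies between $1/20$ and $1/2$. We have not decided whether $1/2$ is a lower bound asymptotically, uniformly over error densities, in the model \eqref{model}.
\end{itemize}

\appendix
\section{Proofs of \eqref{compare} and Lemmas \ref{L1} -- \ref{L3}}\label{appendix}

\noindent-- Proof of \eqref{compare} --\\
Interchanging $g$ and $h$ changes the sign of $\alpha$, so we may assume $\alpha\ge0$. Put $s=(1+\alpha)/2$. For $\alpha\ne1$, $\Dv{\alpha}[g:h]$ is the integral of
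\[
\Phi=\frac{h^sg^{1-s}-sh-(1-s)g}{s(s-1)}.
\]
Where $g>0$, put $z=\sqrt{h/g}$. Then
\[
s\Phi-(\sqrt g-\sqrt h)^2=\frac{2gz\,(z^\alpha-\alpha z+\alpha-1)}{\alpha-1}\ge0
\]
by Bernoulli's inequality. For $\alpha=1$ the corresponding difference is $2gz(z\log z-z+1)\ge0$. Points with $g=0$ are covered by taking limits.

\bigskip
\noindent-- Proof of Lemma \ref{L1} --\\
After multiplying $X$ by a basis of its row space, we may assume that it has $r$ linearly independent columns. Let $\nu$ be the sum of the images of the $\nu_i$'s under $\omega\mapsto X_i'\omega$. It is a measure on $R^r$ of mass $N$. For every subspace $V$,
\begin{equation}\label{spread}
\nu\{w:w\not\perp V\}=\#\{i:X_iV\ne\{0\}\}\ge(\dim V)/d.
\end{equation}
The equality holds because each $\nu_i$ is absolutely continuous. The inequality holds because $X$ is injective.

Let $\Psi(t)=\int_0^t(1-e^{-v})v^{-1}dv$. Its derivative lies between $1/(1+t)$ and $1/t$, so
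\[
\Psi(t)\ge\log(1+t),\qquad|\Psi(t_1)-\Psi(t_2)|\le|\log(t_1/t_2)|.
\]
For a positive definite matrix $C$, define
\[
F(C)=\kappa\log\det C-\int\bigl\{\Psi(w'Cw)-\Psi(|w|^2)\bigr\}\nu(dw).
\]
The integrand and its derivative in $C$ are bounded uniformly in $w$, locally in $C$. Hence $F$ is finite and continuously differentiable.

We show that $F$ attains its maximum. Otherwise there is a maximizing sequence $C_k=\exp(t_kH_k)$, where $t_k\to\infty$ and the $H_k$'s are symmetric matrices of operator norm one converging to some $H$. Let $V_s$ be the sum of the eigenspaces of $H$ with eigenvalues greater than $s$, and put
\[
b(w)=\int_0^\infty\mathbf 1\{w\not\perp V_s\}\,ds.
\]
Suppose that $s$ is not an eigenvalue of $H$ and that $w\not\perp V_s$. The spectral projections of $H_k$ for $(s,\infty)$ converge to the projection onto $V_s$. Thus $w'C_kw\ge ce^{st_k}$ for some $c>0$ and all large $k$. It follows that
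\[
\liminf_k\,t_k^{-1}\bigl\{\Psi(w'C_kw)-\Psi(|w|^2)\bigr\}\ge b(w),
\]
and the expressions on the left are at least $-1$. Write $H=H_+-H_-$ for the positive and negative parts. By \eqref{spread},
\[
\int b\,d\nu\ge\frac1d\int_0^\infty\dim V_s\,ds=\frac{\tr H_+}d.
\]
Fatou's lemma gives
\[
\limsup_k\frac{F(C_k)}{t_k}\le-\Bigl(\frac1d-\kappa\Bigr)\tr H_+-\kappa\tr H_-<0.
\]
This contradicts $\sup F\ge F(I)=0$.

At a maximizer the derivative vanishes, that is,
\[
\kappa C^{-1}=\int\bigl(1-e^{-w'Cw}\bigr)\frac{ww'}{w'Cw}\,\nu(dw).
\]
Multiplying on both sides by $A=C^{1/2}$ gives \eqref{iso}.

\bigskip
\noindent-- Proof of Lemma \ref{L2} --\\
Let $G\sim N(0,1)$. We first prove a bound for one frequency $\omega>0$:
\begin{equation}\label{circle}
E\exp\Bigl\{-\lambda\frac{|z-e^{\mathrm i\omega G}|^2}{1-e^{-\omega^2}}\Bigr\}\le(1+2\lambda)^{-1/2}.
\end{equation}
We claim this in two cases: for $\lambda>0$ and every complex $z$, and for $-1/2<\lambda<0$ and $z=e^{-\omega^2/2}$. The argument is a comparison of diffusions in the manner of Hajek \cite{Hajek}, carried out with an explicit supersolution.

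Put $t_0=\omega^2/2$. Let $\mu$ be a real number such that $c(t)\triangleq1+2\mu(1-e^{-t})$ is positive on $[0,t_0]$. Define
\[
b(t)=\frac{\mu e^{-t}}{c(t)},\qquad W(t,x)=c(t)^{-1/2}\exp\{-b(t)(1-\cos x)\}.
\]
Since $c'=2bc$ and $b'=-b-2b^2$,
\[
(\partial_t-\partial_x^2)W=b^2(1-\cos x)^2\,W\ge0.
\]
Hence $E[W(t,x+\sqrt{2(t_0-t)}\,G)]$ is nondecreasing in $t$. Comparing $t=0$ with $t=t_0$, we get
\begin{equation}\label{heat}
E\exp\{-\mu(1-\cos(x+\omega G))\}\le W(t_0,x)\le c(t_0)^{-1/2}
\end{equation}
whenever $\mu\ge0$ or $x=0$.

Write $z=|z|e^{-\mathrm ix}$, so that
\[
|z-e^{\mathrm i\omega G}|^2=(1-|z|)^2+2|z|\{1-\cos(x+\omega G)\}.
\]
Put $c_1=(1-|z|)^2/(1-e^{-2t_0})$ and $c_2=2|z|/(1+e^{-t_0})$. Both are nonnegative, and
\[
c_1+c_2=1+\frac{(|z|-e^{-t_0})^2}{1-e^{-2t_0}}.
\]
Apply \eqref{heat} with $\mu=2\lambda|z|/(1-e^{-2t_0})$, for which $c(t_0)=1+2\lambda c_2>0$. The left side of \eqref{circle} is at most $e^{-\lambda c_1}(1+2\lambda c_2)^{-1/2}$. In both cases,
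\[
e^{2\lambda c_1}(1+2\lambda c_2)\ge(1+2\lambda c_1)(1+2\lambda c_2)\ge1+2\lambda(c_1+c_2)\ge1+2\lambda.
\]
This proves \eqref{circle}.

To combine the frequencies we use the geometric Brascamp--Lieb inequality (Ball \cite{Ball}, Barthe \cite{Barthe}) in the following form. Let $\mathfrak m$ be a finite measure on an index space, and let $\xi_j\in V$ be unit vectors with $\int\xi_j\xi_j'\,\mathfrak m(dj)=I_V$. Let $\phi_j(t)$ be measurable in $j$ and continuous in $t$, with $\int\sup_t|\phi_j(t)|\,\mathfrak m(dj)<\infty$. Then
\begin{equation}\label{BL}
\log E\exp\Bigl\{\int\phi_j(\xi_j'\zeta)\,\mathfrak m(dj)\Bigr\}\le\int\log E\bigl[e^{\phi_j(G)}\bigr]\,\mathfrak m(dj).
\end{equation}

We recall its entropy proof (see \cite{CC}). Tilt the distribution of $\zeta$ by the exponential on the left. Let $\mathcal D$ be the relative entropy of the tilted distribution with respect to the standard normal, and let $\mathcal D_j$ be that of its marginal in the direction $\xi_j$. By the variational formula for entropy, the left side of \eqref{BL} exceeds the right side by at most $\int\mathcal D_j\,\mathfrak m(dj)-\mathcal D$. Let $h_t$ be the relative density of the tilted distribution after time $t$ of the Ornstein--Uhlenbeck flow, and let $E_t$ be the corresponding expectation. Then $\mathcal D=\int_0^\infty E_t|\nabla\log h_t|^2dt$. The relative score of a marginal is a conditional expectation of $\xi_j'\nabla\log h_t$, so $\mathcal D_j\le\int_0^\infty E_t(\xi_j'\nabla\log h_t)^2dt$. Integration over $j$ gives $\int\mathcal D_j\,\mathfrak m(dj)\le\mathcal D$, which proves \eqref{BL}.

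We now prove \eqref{lowerLap}. The case $V=\{0\}$ is trivial. On $\{\hat u_i\ne0\}$, let $z_i$ be the Fourier transform of $\sqrt{q_i}$ divided by $\hat u_i$. Then $\int|z_i|^2d\nu_i\le1$, and Plancherel's theorem gives
\[
L(\theta_0+\zeta)\ge\sum_i\int\bigl|z_i(\omega)e^{-\mathrm iw'\theta_0}-e^{\mathrm iw_V'\zeta}\bigr|^2\nu_i(d\omega),
\]
where $w=X_i'\omega$ and $w_V$ is its projection onto $V$. On the pairs $j=(i,\omega)$ with $w_V\ne0$, define
\[
\xi_j=\frac{w_V}{|w_V|},\qquad
\mathfrak m(dj)=\frac{1-e^{-|w|^2}}\kappa\,\frac{|w_V|^2}{|w|^2}\,\nu_i(d\omega).
\]
By \eqref{iso}, $\int\xi_j\xi_j'\,\mathfrak m(dj)=I_V$, so $\mathfrak m$ has mass $\dim V$. The concavity of $1-e^{-t}$ gives
\[
\bigl(1-e^{-|w|^2}\bigr)\frac{|w_V|^2}{|w|^2}\le1-e^{-|w_V|^2}.
\]
Therefore
\[
\frac{L(\theta_0+\zeta)}\kappa\ge\int\frac{\bigl|z_i(\omega)e^{-\mathrm iw'\theta_0}-e^{\mathrm i|w_V|\xi_j'\zeta}\bigr|^2}{1-e^{-|w_V|^2}}\,\mathfrak m(dj).
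\]
The supremum of the integrand over $\zeta$ has integral at most $\kappa^{-1}\sum_i\int(1+|z_i|)^2d\nu_i<\infty$. Applying \eqref{BL} and the first case of \eqref{circle} yields \eqref{lowerLap}.

For \eqref{upperLap}, take $V=R^r$. Plancherel's theorem gives the identity
\[
\frac1\kappa\sum_ie_i(\theta)=\int\frac{\bigl|e^{-|w|^2/2}-e^{\mathrm i|w|\xi_j'\theta}\bigr|^2}{1-e^{-|w|^2}}\,\mathfrak m(dj).
\]
Apply \eqref{BL} and the second case of \eqref{circle} with $\lambda=-s$.

\bigskip
\noindent-- Proof of Lemma \ref{L3} --\\
Inequality \eqref{el1} is trivial if $g=v^2$. Otherwise it is equivalent to $(u-Kv)^2\ge0$. The other two inequalities are immediate at $u=0$, so by homogeneity we may take $u=1$. Put $v_0=1/\sqrt6$, and note that $(1-v_0)^2>0.35$.

For $d=1$, \eqref{el2} asserts that
\[
h(v)\triangleq\tfrac{11}4(1-v)^2+1-v^2+2\log\max(v,v_0)\ge0.
\]
The function $h$ decreases on $[0,v_0]$, and $h'(v)=(1-v)(2/v-7/2)$ for $v>v_0$. Its minimum is therefore at $v_0$ or at $1$. We have $h(v_0)=0.0045\cdots>0$ and $h(1)=0$.

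For $d>1$, the left side of \eqref{el2} is unchanged when $v\ge v_0$. When $v<v_0$, it increases by at most
\[
(d-1)\log2\le2(d-1)(1-v)^2.
\]
This proves \eqref{el2} for all $d$.

Finally let $d=1$. If $v\ge v_0$, the left side of \eqref{el3} is
\[
(1-v)^2(1+1/v)^2\le(1+\sqrt6)^2(1-v)^2\le12(1-v)^2.
\]
If $v<v_0$, it is $4+v^2\le25/6<12(1-v)^2$.

\end{document}
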